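# The Price of a Short Permission: Impossibility and Tight Bounds for OML Model Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

An OML scheme lets an owner publish a model for local execution and authorize it one input at a time: the user sends a hash of the input, and the owner returns a short token. We prove that no general compiler of this kind is secure. Assuming only one-way functions, if requests are $\omega(\log n)$ bits shorter than the $n$-bit input, or if tokens for exact outputs are even one bit shorter than the output, then users can recover the weights of a model that is unlearnable through an API. Both thresholds are sharp. This refutes the claimed construction of OML from indistinguishability obfuscation.

We then determine what interaction can repair. If the user sends $n^\alpha$ messages of $n^\beta$ bits, where $\alpha+\beta\le1$, then $N$ concurrent authorizations can be worth about $N^{(1-\beta)/\alpha}$ API queries. For short outputs, a construction from learning with errors matches this exponent. In particular, compressing requests by a polynomial factor requires polynomially many rounds, even with trusted setup and non-black-box simulation.

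## 1 Introduction

The owner of a trained model can keep it behind an API and perform every inference, or publish its weights and give up control. Cheng et al. [1] proposed a third option, **OML** (Open-access, Monetizable, and Loyal). The owner publishes an artifact that anyone can run, but which is useful on an input only together with a permission for that input.

They ask for tight complexity bounds, for the connection to program obfuscation, and for optimal constructions. This paper answers these questions for the communication between user and owner.

### 1.1 The Short Permission Problem

In the workflow of [1], the user submits a value $h(x)$, such as a hash or commitment. The owner returns a token $p_x=\sigma(h(x),k_{\rm own})$, such as a signature. The user then computes $M_{\rm oml}(x,p_x)\approx M(x)$ locally. The attraction is that the owner handles neither the input nor the output.

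No such scheme can protect a model that is learnable from its answers, as [1] shows. The natural goal is therefore that **the artifact and $N$ permissions should be worth little more than $N$ API queries**. Section 2.3 of [1] claims that extraction resistance follows from indistinguishability obfuscation (iO) and signatures, with no restriction on the lengths of $h(x)$ or $p_x$. We show that these lengths determine whether the goal is attainable.

### 1.2 What Existing Techniques Give

**Obfuscation.** Barak et al. [2] construct unlearnable programs whose secrets can be extracted from any working copy. An OML artifact does not work without the owner, so their attack does not apply. Indeed, Goldwasser et al. [3] construct token-based obfuscation from learning with errors (LWE). Their token issuer reads the whole input, and their tokens are longer than the output.

**Incompressibility and extraction.** Simulation security can force communication to grow with the output [4, 5]. Extraction from succinct arguments faces barriers in the presence of auxiliary inputs or oracles [6, 7]. These results obstruct particular definitions and proof methods. They leave open whether the weights could still be safe.

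**Concurrent computation.** The multiple ideal query model [8] measures security by the number of queries a simulator needs. In it, Goyal and Jain [9] rule out constant-round protocols, even with non-black-box simulation. Their bound concerns protocols without setup, whereas an OML artifact is itself a trusted setup.

### 1.3 Our Contributions

**Core contribution.** We locate the communication boundary of general-purpose OML.

1. **Requests cannot be hashed.** Saving $\omega(\log n)$ bits of a single request permits complete extraction. With messages of $n^{1-\Omega(1)}$ bits, even $n^{o(1)}$ rounds do not help (Theorem 1).
2. **Tokens cannot be short.** Saving one bit per exact output permits complete extraction, with any number of rounds (Theorem 2).
3. **Interaction has an exact price.** With $n^\alpha$ messages of $n^\beta$ bits, the optimal query exponent is $(1-\beta)/\alpha$ (Theorem 3).
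4. **The scope of the barrier.** It persists under average-case fidelity. It disappears in the random oracle model and returns under every instantiation of the oracle (Propositions 4 and 5).

The main new object is a tree of secrets. Each level multiplies the cost for an OML user by the number of rounds, and the cost for an API user by the ratio of input length to message length. The matching simulator pools partial answers obtained by rewinding at all time scales.

Several ingredients are borrowed. Gate-by-gate evaluation through a stateless oracle follows [2, 10]. Running a succinct protocol through a leakage oracle appears in [11], and nested sessions in [12]. Theorem 2 combines incompressibility [4, 5] with Barak's use of a short program as a trapdoor [13]. Our rewinding schedule is a variant of those in [14, 15, 16]. Proposition 4 uses the self-reduction idea of [17].

### 1.4 Significance and Impact

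**Stronger cryptography does not rescue the hashed format.** The attacks use only correctness and message lengths. They apply to constructions from iO, homomorphic encryption, or knowledge assumptions.

**API query budgets do not transfer.** Suppose a model withstands $Q$ API queries. With $n^{0.1}$ messages of $n^{0.1}$ bits, the safe generic budget is about $Q^{1/9}$ sessions, up to a fixed polynomial factor in $n$.

**Limits of the results.** As in [2], the vulnerable models are specially constructed. We rule out general compilers, including compilers for all polynomial-size ReLU networks, since these can implement any circuit. We do not attack a particular trained model, trusted hardware, or fingerprinting. Our construction has polynomial overhead, and we do not claim that it hides the user's input.

## 2 Communication-Bounded OML: Formal Definition

### 2.1 Properties and Design Space

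| Symbol | Description |
|---|---|
| $M:\{0,1\}^n\to\{0,1\}^m$ | Model, given as a polynomial-size circuit |
| $n$ | Input length and security parameter |
| $r,\ \ell$ | Number and length of the user's messages |
| $d$ | Total length of the owner's messages |
| $N$ | Number of sessions opened by the adversary |
| $\mathrm{dist}$ | Relative Hamming distance |
| $H_2$ | Binary entropy function |

All length and round parameters are polynomially bounded, efficiently computable functions of $n$, and $1\le\ell\le n$. Bounds are asserted for sufficiently large $n$. Cryptographic assumptions are against nonuniform polynomial-time algorithms, which we call *efficient*.

**Definition 1 (OML scheme).** A scheme consists of three probabilistic polynomial-time algorithms. $\mathsf{OMLize}(M)$ outputs an artifact $M_{\rm oml}$ and a key $k_{\rm own}$. In a *session*, $\mathsf{User}(M_{\rm oml},x)$ and $\mathsf{Owner}(k_{\rm own})$ interact with fresh coins and predetermined message lengths. The user then outputs $y$.

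- The scheme has *fidelity* $\epsilon$ if $\mathrm{dist}(y,M(x))\le\epsilon$ always holds. Here $0\le\epsilon<1/2$ is a constant.
- It is *$(r,\ell)$-bounded* if the user sends at most $r$ messages of at most $\ell$ bits each.
- It has *download* $d$ if the owner sends at most $d$ bits in total.

The format of [1] has $r=1$, $\ell=|h(x)|$ and $d=|p_x|$. Definition 1 also lets the artifact contain arbitrary setup, and lets the owner keep the entire model.

### 2.2 Security Guarantees and Adversarial Model

**Adversary model.** The adversary receives $M_{\rm oml}$ and opens up to $N$ sessions with the honest owner. It may interleave them, as a group of users could.

Our positive results achieve simulation.

**Definition 2 (Loss exponent).** A scheme has *loss exponent* $\gamma\ge 0$ if, for each polynomial model size, there is a polynomial $P$ with the following property. For every polynomial $N$ and every efficient adversary opening at most $N$ sessions, an efficient simulator reproduces the adversary's output using at most $P(n)N^\gamma$ queries to $M$. The two outputs must be computationally indistinguishable for every sequence of models of that size.

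Our negative results recover the weights. Fix $s=\omega(\log n)$ with $s\le n/10$, and call an input *reserved* if it begins with $0^s$. Any other prefix would serve, and under any input distribution some prefix has mass at most $2^{-s}$.

**Definition 3 (Silent twins).** A *twin generator* is a probabilistic polynomial-time algorithm that maps a base model $B$ to a model $M$ agreeing with $B$ on all unreserved inputs.

It is *$Q$-silent* if an efficient interactive algorithm, given the size of $B$ but no access to $B$, can simulate the answers of $M$ on reserved inputs. The simulation must fool every efficient distinguisher that knows $B$ and makes fewer than $Q$ queries. The generator is *silent* if this holds without a query bound.

**Definition 4 (Broken scheme).** A scheme is *broken* if, for every polynomial size of $B$, there are a silent twin generator and a polynomial-time adversary that, attacking the scheme applied to the twin, always outputs the description of $B$.

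API access to a silent twin is worth no more than API access to $B$. If $B$ is a pseudorandom function, an API user cannot predict the twin on a fresh uniform input. A user of a broken scheme obtains a stand-alone circuit that is correct on all but a negligible fraction of inputs, and so wins the extraction game of [1].

### 2.3 Theoretical Foundations and Limits

Proofs are in Appendices A–C. First, short requests lose a factor that compounds across sessions.

**Theorem 1 (Short requests).** *Assume one-way functions exist. Consider any $(r,\ell)$-bounded scheme with fidelity $\epsilon<1/2$, and put*
$$g=\left\lfloor\frac{n-2s}{\ell}\right\rfloor+1.$$
*For each polynomial size of $B$ there is a polynomial $P_0$ such that, for every $1\le k\le n$, there are:*

- *a $g^k$-silent twin generator, whose output size does not depend on $k$;*
- *an adversary that always recovers $B$, using at most $P_0(n)r^k$ time and sessions.*

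*Consequently, the scheme is broken if (a) $r=1$ and $\ell\le n-\omega(\log n)$, or (b) $r\ge2$ and $\log r=o(\log(n/\ell))$.*

Second, short tokens fail however the requests are made.

**Theorem 2 (Short tokens).** *Assume one-way functions exist. Every scheme with fidelity $\epsilon$ and download $d\le(1-H_2(\epsilon))m-1$ is broken. In particular, every scheme with exact fidelity and $d<m$ is broken.*

Both thresholds are sharp. An ordinary API has $d=m$. If the user omits $O(\log n)$ input bits, an owner who keeps the model can return the answers for all completions, and this scheme has loss exponent $1$.

Third, polynomially many rounds restore security at a price that we can determine.

**Theorem 3 (Optimal loss exponent).** *Fix $\alpha,\beta>0$ with $\alpha+\beta\le1$. Let $r=\lfloor n^\alpha\rfloor$, $\ell=\lfloor n^\beta\rfloor$, and*
$$\gamma^*=\frac{1-\beta}{\alpha}.$$

*(a) If one-way functions exist, no $(r,\ell)$-bounded scheme with fidelity $\epsilon<1/2$ has loss exponent below $\gamma^*$.*

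*(b) Assume leveled fully homomorphic encryption and collision-resistant hashing, both of which follow from LWE. For $m\le n^{\beta-\Omega(1)}$ and every $\gamma>\gamma^*$, some $(r,\ell)$-bounded scheme has exact fidelity and loss exponent $\gamma$. The owner's key length and time per session are bounded by a polynomial in $n$ that does not depend on the model size.*

A compiler cannot escape by giving up correctness on unusual inputs.

**Proposition 4 (Average-case fidelity).** *Assume decisional Diffie–Hellman (DDH) for quadratic residues modulo safe primes. Let a scheme be $(r,\ell)$-bounded for all polynomial output lengths, with $r=n^{o(1)}$ and $\ell\le n^{1-\Omega(1)}$. In place of fidelity, suppose that for every model and every output of $\mathsf{OMLize}$, a session on a uniform input is exactly correct with probability at least $2/3$.*

*Then every $B$ has an efficiently samplable extension $x\mapsto(B(x),W(x))$ such that oracle access to $W$ can be simulated without $B$, while an efficient OML adversary recovers $B$ with overwhelming probability.*

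Idealized hashing gives the opposite answer.

**Proposition 5 (Random oracle separation).** *Make the assumptions of Theorem 3(b), with $0<\beta<1$ and $m\le n^{\beta-\Omega(1)}$. In the random oracle model, there is a $(1,\lfloor n^\beta\rfloor)$-bounded scheme for oracle-free models with exact fidelity and one simulator query per session. Every instantiation of its oracle by an efficient public hash function is broken.*

**Implications.** The iO construction of [1] is broken whenever $h$ drops $\omega(\log n)$ bits or its signatures are shorter than the output. So is every other exact construction with those lengths. The argument in [1] shows that obfuscations of two equivalent circuits are indistinguishable, but it does not show that extraction is hard from either one. Our attacks forge no permission.

## 3 Road to the Bounds: From Attacks to an Optimal Protocol

### 3.1 Attacks: Turning Saved Communication into Weights

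A model has a fixed input length, but it can offer a *service* whose queries have any polynomial length. It does so by evaluating a fixed program gate by gate on masked, authenticated bits that the caller stores (Lemma 6).

Put $n'=n-s-1$. Our twins offer a service on inputs $0^s0q$, and compute a pseudorandom function $T(u)$ on inputs $0^s1u$, where $q,u\in\{0,1\}^{n'}$. The service releases $B$ in response to a successful *claim*.

**The service for short requests.** Here $T$ has one output bit, which the twin repeats $m$ times.

A *probe* is a tuple $f=(f_1,\dots,f_n)$ of circuits from $n'$ bits to $\ell$ bits. A *node* is a sequence of at most $k-1$ probes. The empty sequence is the root, sequences of length $k-1$ are leaves, and $(v,f)$ is a child of $v$.

Each node $v$ has hidden strings $X(v,1),\dots,X(v,n)\in\{0,1\}^{n'}$, where $X$ is an independent pseudorandom function. A tuple $e$ of circuits *solves* $v$ if
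$$e_i(X(v,i))=T(X(v,i))\qquad\text{for all }i\le n.$$
The service accepts two kinds of query.

- $\mathsf{Probe}(v,f,e)$ returns $(f_i(X(v,i)))_{i\le n}$ if $v$ is a leaf or $e$ solves $(v,f)$. Otherwise it refuses.
- $\mathsf{Claim}(e)$ succeeds if $e$ solves the root.

An API user must essentially learn a hidden string before querying $T$ on it, which takes $g$ probes. An OML user can have the service compute its protocol messages, which takes $r$ probes.

> **Algorithm 1: $\mathsf{Solve}(v)$**
>
> 1. Open $n$ sessions and choose user coins for each.
> 2. Repeat once for each of the $r$ user messages:
>    - Let $f_i(u)$ compute the next message of $\mathsf{User}(M_{\rm oml},0^s1u)$, given the coins and the owner's messages so far in session $i$.
>    - If $v$ is not a leaf, set $e\leftarrow\mathsf{Solve}((v,f))$. Otherwise let $e$ be empty.
>    - Query $\mathsf{Probe}(v,f,e)$ and send the $i$th answer in session $i$.
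> 3. Return the circuits $e_i(u)$ that compute the majority bit of the output of $\mathsf{User}(M_{\rm oml},0^s1u)$, given the coins and all the owner's messages in session $i$.

**The service for short tokens.** Here $T$ has $m$ output bits, and we identify integers with $n'$-bit strings. A claim consists of a circuit $e$, with description length $|e|$, and strings $\tau_1,\dots,\tau_S\in\{0,1\}^d$, where $S=2|e|+n<2^{n'}$. It succeeds if
$$\mathrm{dist}(e(i,\tau_i),T(i))\le\epsilon\qquad\text{for all }1\le i\le S.$$
A random table almost never has such a compressed description. The artifact and $S$ tokens provide one.

### 3.2 Construction: Authorization by Spot Checks

The user evaluates an encrypted model and asks the owner to decrypt the result. Before decrypting, the owner makes many small checks that the user holds an input.

Fix a small constant $\delta>0$ and set
$$\kappa=\lceil n^\delta\rceil,\qquad R=\lfloor r/2\rfloor,\qquad \theta=\lfloor\ell/(2\kappa)\rfloor,\qquad J=\lceil n/\theta\rceil.$$
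Pad inputs to $J\theta$ bits, with the model ignoring the padding. Let $C$ be a Reed–Solomon code of dimension $J$ and length $2J$ over $\mathbb F_{2^\theta}$. All primitives use security parameter $\kappa$.

> **Algorithm 2: Spot-check OML**
>
> **OMLize.** Sample homomorphic encryption keys and a hash function $\mathsf H$. Publish $A=(\mathsf{pk},\mathsf{Enc}(M),\mathsf H)$. The owner keeps $\mathsf{sk}$, $\mathsf H$, $\mathsf H(A)$ and the size parameters. Write $\mathsf{Eval}(A,x)$ for the deterministically computed encryption of $M(x)$.
>
> **Session.**
> 1. The user sends the Merkle root $a$ of $C(x)$.
> 2. The parties repeat the following $R$ times in sequence. The owner sends a *challenge* of $\kappa$ independent uniform coordinates, and the user opens them. An invalid opening ends the session.
> 3. The user sends $c=\mathsf{Eval}(A,x)$.
> 4. The user gives a succinct public-coin argument of knowledge of $(x,A')$ such that $C(x)$ has root $a$, $\mathsf H(A')=\mathsf H(A)$, and $\mathsf H(\mathsf{Eval}(A',x))=\mathsf H(c)$.
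> 5. If the argument is accepted, the owner returns $\mathsf{Dec}(\mathsf{sk},c)$.

A session answers $R$ challenges, while the simulator needs about $J$. It divides time recursively into nearly $R$ parts and repeats each part about $J/R$ times. The resulting exponent is about $\log J/\log R$, which approaches $\gamma^*$.

**Synthesis.** The following table summarizes the boundary.

| Session format | Best general guarantee |
|---|---|
| One request of $n-O(\log n)$ bits | Loss exponent $1$ is achievable |
| One request of $n-\omega(\log n)$ bits | Broken |
| $n^{o(1)}$ messages of $n^{1-\Omega(1)}$ bits | Broken |
| $n^\alpha$ messages of $n^\beta$ bits, short outputs | Infimum exponent $(1-\beta)/\alpha$ |
| Exact fidelity with download below $m$ | Broken |

## 4 Conclusion

General-purpose OML can move computation from the owner to the user. It cannot reduce the download for exact answers, and compressing the upload by a polynomial factor costs both polynomially many rounds and a larger query exponent. Two questions remain open: which natural model classes admit secure hashed permissions, and whether the optimal exponent can be attained together with input privacy and small overhead.

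## A Proofs of the Lower Bounds

**Standing assumptions.** One-way functions give pseudorandom functions on strings of arbitrary length [18, 19].

We also use the usual tableau construction. A polynomial-time predicate $V(w,z)$, for fixed $|w|$ and $|z|=L$, is computed by a NAND circuit $C_L$ of size $\mathrm{poly}(|w|+L)$. Its size, its output gate, and the type and predecessors of any given gate can be computed in time $\mathrm{polylog}(|w|+L)$.

### A.1 Long Queries through Short Inputs

**Lemma 6.** *Let $V(w,z)$ be a polynomial-time predicate, with $|w|$ polynomial in $n$. From $w$ and a random key one can construct a circuit $G$ of size $\mathrm{poly}(n,|w|)$, with at most $n/2$ input bits and one output bit, such that:*

1. *For every key, a caller knowing $|w|$ can compute $V(w,z)$ for any nonempty $z$ of polynomial length, using $\mathrm{poly}(n,|w|,|z|)$ time and queries to $G$.*
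2. *Oracle access to $G$ can be simulated efficiently from $|w|$, using at most one query to $V(w,\cdot)$ per query to $G$. The simulation fools efficient distinguishers that know $w$.*

*Proof.* Let $\lambda=\lfloor n/30\rfloor$, and let $F$ be a pseudorandom function with $\lambda$-bit outputs. We use two kinds of record.

- $(\mathsf{str},L,a,i,b)$ says that the string with length $L$ and name $a$ has $i$th bit $b$. Every string has a dummy zeroth bit $0$.
- $(\mathsf{wire},L,a,j,c)$ says that gate $j$ of $C_L$ has value $c\oplus\mu_{L,a,j}$ on $w$ and that string.

The mask $\mu_{L,a,j}$ is the first bit of $F(\mathsf{mask},L,a,j)$, except that it is $0$ at the output gate. Names and indices have $\lambda$ bits. Queries are refused if $L$ or the size of $C_L$ is at least $2^\lambda$. The *certificate* of a record $\rho$ is $F(\mathsf{cert},\rho)$.

A query names one of the following rules and supplies certified premises. The answer consists of the certified conclusions, or a refusal if a check fails.

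1. From no premise, conclude $(\mathsf{str},0,0^\lambda,0,0)$.
2. From $(\mathsf{str},L-1,a',i,b')$ and any bit $b$, set $a=F(\mathsf{name},L,a',b)$. Conclude $(\mathsf{str},L,a,i,b')$ and $(\mathsf{str},L,a,L,b)$.
3. From $(\mathsf{str},L,a,i,b)$ with $L\ge1$, and an input gate $j$ that reads either $z_i$ or a bit of $w$, conclude the wire record for $j$. Its value is $b$ or that bit of $w$, respectively.
4. From wire records with the same $(L,a)$ for the predecessors of a NAND gate $j$, conclude the wire record for $j$ by unmasking, applying NAND, and masking.

A query also selects one bit of the answer, and $G$ outputs that bit. Queries have $9\lambda+O(\log\lambda)\le n/2$ bits.

For part 1, append the bits of $z$ one at a time, carrying all earlier string records forward by rule 2. Then evaluate $C_{|z|}$ in topological order.

For part 2, replace $F$ by a random function and give the distinguisher entire answers. Suppose it makes $q$ queries. Except with probability $O(q^22^{-\lambda})$, no two names collide and it never presents a valid certificate for a record not previously concluded.

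Outside these events, induction shows that each pair $(L,a)$ in a concluded record names a unique string $z$ of length $L\le q$, which can be read from the query history. All concluded records are true statements about that string. Each non-output wire therefore carries a single value, hidden by its own uniform mask.

The simulator samples names and certificates lazily, and refuses premises it has not concluded. It assigns one uniform masked bit to each non-output wire. At an output wire it queries $V(w,z)$. This gives the same view outside the two negligible events. ∎

We apply Lemma 6 to each service of Section 3.1. The string $w$ contains $1^n$, $1^m$, the other parameters in fixed-length form, $B$, and the pseudorandom function keys. Long answers are read one bit at a time by appending an index to $z$. The twin outputs $m$ copies of $G(q)$ on input $0^s0q$, ignoring unused bits of $q$.

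Since $\epsilon<1/2$, an OML user obtains $G(q)$ from one honest session by taking the majority bit. It can therefore query the service at polynomial cost.

Define the *ideal game* by making $T$ and $X$ truly random, and giving the caller direct access to $T$ and to the service.

**Lemma 7.** *If every efficient caller making fewer than $Q$ queries in the ideal game has negligible probability of a successful claim, then the twin generator is $Q$-silent.*

*Proof.* Replace $G$ by the simulator of Lemma 6, which does not increase the number of queries. The keys of $T$ and $X$ are now used only to evaluate these functions, so replace them by lazily sampled random functions. Finally, refuse every claim. Each change is undetectable, and the resulting efficient algorithm uses only the size of $B$. ∎

### A.2 Proof of Theorem 1 (Short requests)

**The attack.** By padding, assume that the user sends exactly $r$ messages of $\ell$ bits. We show by induction from the leaves that $\mathsf{Solve}(v)$ solves $v$.

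Every probe at $v$ is answered, either because $v$ is a leaf or by the induction hypothesis. Hence session $i$ is an honest session on input $0^s1X(v,i)$. By fidelity, the majority bit of its output is $T(X(v,i))$. This is the required condition on $e_i$.

The adversary runs $\mathsf{Solve}$ at the root and claims $B$. There are at most $kr^{k-1}$ calls and $kr^k$ probe queries. Each circuit contains only the user algorithm, the artifact, and the coins and messages of one session. Its size is therefore a fixed polynomial, independent of the recursion depth. Since $k\le n$, every service query also has fixed polynomial length. Lemma 6 gives the bound $P_0(n)r^k$. The length of $w$, and hence the size of the twin, does not depend on $k$.

**Silence.** Consider a caller making $q=\mathrm{poly}(n)$ queries in the ideal game. Call a node *exposed* once $g$ distinct probes have been answered at it. In the *modified game*, every test of whether a tuple solves an unexposed node is declared false without being evaluated.

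In the modified game, a successful claim requires an exposed root. Every exposed non-leaf has $g$ exposed children, and every exposed leaf accounts for $g$ queries. A successful claim thus requires at least $g^k$ queries.

The two games agree until a true solution is submitted for an unexposed node. It suffices to show that this event is negligible in the modified game.

Each query involves the hidden strings of at most two nodes. Sample $2q$ tuples of hidden strings in advance, and assign them to nodes in order of first involvement. Fix one tuple $(X_1,\dots,X_n)$. Stop the game just before the answer that would expose its node, if there is such an answer.

Fix $i$ and all randomness other than $X_i$, including $T$. The stopped game depends on $X_i$ only through at most $g-1$ adaptively chosen values of $\ell$ bits. It therefore has at most $2^{(g-1)\ell}\le2^{n-2s}$ possible executions. In each, the caller and the service together read $T$ at no more than $nq$ points. Hence
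$$\Pr[T\text{ is read at }X_i]\le nq\,2^{n-2s-n'}=nq\,2^{1-s}.$$
The strings $X_i$ are distinct except with probability $n^22^{-n'}$.

Now fix all randomness other than $T$, and sample $T$ lazily. Suppose a tuple $e$ is submitted for our node while the $X_i$ are distinct and unread. The bits $T(X_i)$ are then independent and uniform, so $e$ is a solution with probability $2^{-n}$.

A union bound shows that the games differ with probability at most
$$2q\left(n^2q\,2^{1-s}+n^22^{-n'}+q2^{-n}\right).$$
This is negligible because $s=\omega(\log n)$. Lemma 7 gives $g^k$-silence.

**Consequences.** For (a), take $s=\lfloor\min\{(n-\ell)/2,\,n/10\}\rfloor$ and $k=n$. Then $g^k\ge2^n$ and $r^k=1$.

For (b), take $s=\lfloor n/10\rfloor$ and $k=\lceil\log n/\log r\rceil$. Then $r^k\le rn$. Since $g>0.8n/\ell$, we have $g^k\ge n^{\log g/\log r}=n^{\omega(1)}$.

In both cases the attack takes polynomial time and the twin generator is silent. ∎

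**Remark.** Silence does not involve the scheme's fidelity. Until a session gives a wrong answer, the attack runs only honest sessions with fresh coins, on inputs that an efficient algorithm knowing the twin can compute. It therefore succeeds with overwhelming probability whenever such algorithms cause errors with only negligible probability.

### A.3 Proof of Theorem 2 (Short tokens)

**The attack.** Let $e(i,\tau)$ compute the output of $\mathsf{User}(M_{\rm oml},0^s1i)$ with all-zero coins, when the owner's messages are read from $\tau$. This circuit has polynomial size.

Run $S=2|e|+n$ sessions with these coins on the inputs $0^s1i$, and record the owner's messages as $\tau_i$. By fidelity, $(e,\tau_1,\dots,\tau_S)$ is a successful claim. Submitting it gives $B$.

**Silence.** Let $T$ be uniformly random. A Hamming ball of relative radius $\epsilon$ has at most $2^{H_2(\epsilon)m}$ points. For fixed $e$ and $i$,
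$$\Pr\big[\exists\tau:\ \mathrm{dist}(e(i,\tau),T(i))\le\epsilon\big]\le2^{d+H_2(\epsilon)m-m}\le\tfrac12.$$
These events are independent for different $i$. Summing over circuits by description length, the probability that any successful claim exists is at most
$$\sum_{L\ge1}2^L2^{-2L-n}=2^{-n}.$$
Lemma 7 completes the proof. ∎

### A.4 Proof of Theorem 3(a) (Lower bound on the exponent)

Suppose the scheme has loss exponent $\gamma<\gamma^*$. Let $B$ be a pseudorandom function with a random key, and apply Theorem 1 with $s=\lfloor n/10\rfloor$. The twin size is independent of $k$, so one polynomial $P$ in Definition 2 serves for all constant $k$.

The attack has a simulator making at most
$$P(n)P_0(n)^\gamma n^{\alpha\gamma k}$$
queries. On the other hand, $g^k\ge0.8^kn^{(1-\beta)k}$. Since $\alpha\gamma<1-\beta$, the simulator makes fewer than $g^k$ queries when $k$ is a sufficiently large constant.

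The attack always outputs $B$, so the simulator does so with overwhelming probability. By silence, it still does so when its reserved queries are answered without $B$. We have recovered a circuit for a pseudorandom function from oracle access, a contradiction. ∎

## B Proof of Theorem 3(b) (Matching construction)

**Standing assumptions.** We use the following tools.

- *Leveled fully homomorphic encryption* [20]. It is semantically secure and has deterministic, perfectly correct evaluation. The secret key, each evaluated ciphertext bit, and the time to decrypt that bit are bounded by a fixed polynomial in $\kappa$. The public key may grow with the circuit.
- *Collision-resistant hashing* from arbitrary strings to $\kappa$ bits. Two valid Merkle openings of one coordinate to different symbols yield a collision.
- *Universal arguments* [21], which follow from collision-resistant hashing. They are public-coin, constant-round and perfectly complete. Communication and verifier time are polynomial in the statement length, with the time bound written in binary. For polynomial-time relations the prover is efficient. From any polynomial-size prover accepted with inverse-polynomial probability, an efficient extractor obtains a witness with inverse-polynomial probability.

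In Algorithm 2, an answer to a challenge has $\kappa\theta+O(\kappa^2\log n)$ bits. The ciphertext has $m\cdot\mathrm{poly}(\kappa)$ bits. The statement and messages of the argument have $\mathrm{poly}(\kappa)$ bits. For sufficiently small $\delta$, all these lengths are at most $\ell$, and the user sends $R+O(1)\le r$ messages. Exact fidelity and the bounds on the owner follow directly. It remains to construct the simulator.

### B.1 The Rewinding Schedule

A *step* consists of one adversary message and the owner's reply. Set
$$b=\left\lfloor\frac{R}{6\kappa^2}\right\rfloor,\qquad p=\left\lceil\frac{8J}{R}\right\rceil,\qquad D=\lceil\log_b(Nr)\rceil.$$
Take $2\delta<\alpha$. For large $n$ we then have $b\ge2$ and $D\le\kappa$. Pad the execution with idle steps to length $b^D$. A *state* comprises the adversary's state and the transcripts of all sessions.

> **Algorithm 3: $\mathsf{Run}(h,\mathit{state})$**
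>
> 1. If $h=0$, perform one step with fresh coins and return the new state.
> 2. Otherwise repeat $b$ times: call $\mathsf{Run}(h-1,\mathit{state})$ independently $p+1$ times from the same state, and then replace $\mathit{state}$ by the result of the last call.
> 3. Return $\mathit{state}$.

A global table, which is never rewound, records every valid opening under its Merkle root. Whenever a session delivers its ciphertext, we take the first recorded openings of $J$ distinct coordinates under its root. We interpolate them to an input $\tilde x$ and record it with that delivery. Decoding *fails* if fewer than $J$ coordinates are available.

Let $\Lambda=2J+r$. Then $b(p+1)\le\Lambda=O(n^{1-\beta+\delta})$, where we use $\alpha\le1-\beta$. Also $b=\Omega(n^{\alpha-2\delta})$. Choose $\delta$ so that $(1-\beta+\delta)/(\alpha-2\delta)<\gamma$. The total number of steps in $\mathsf{Run}(D,\cdot)$ is
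$$Z\le\Lambda^D\le\Lambda\,(Nr)^{\log\Lambda/\log b}\le\Lambda r^\gamma N^\gamma.\tag{1}$$

Let **Hybrid 1** run this procedure with the real artifact and the real owner, and output whatever the adversary outputs in the final state. The table does not affect any reply in this hybrid.

The *thread* of a height-zero call is the sequence of steps leading to the state it returns. The calls on a thread are determined by the schedule in advance. In Hybrid 1, each thread is distributed as a prefix of a real execution. In particular, Hybrid 1 has exactly the real output distribution.

### B.2 Decoding Succeeds

**Lemma 8.** *In Hybrid 1, decoding fails with negligible probability.*

*Proof.* Fix a height-zero call, at time $t$ on its thread, and a time $t_0<t$. There are polynomially many choices. We bound the probability that decoding fails at this call for the session opened at time $t_0$.

A *block* of height $h$ is an interval $\{ib^h+1,\dots,(i+1)b^h\}$. A *slot* of our session runs from the step issuing a challenge to the step validly answering it. It *belongs* to the smallest block containing both steps.

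Such a slot crosses a boundary between two children of that block. Each boundary is crossed by at most one slot of the session, so at most $b$ slots belong to any block.

Let $\mathcal I$ be the set of blocks of positive height lying strictly between $t_0$ and $t$. For $I\in\mathcal I$, let $Y_I\in[0,b]$ count the slots belonging to $I$, with $Y_I=0$ if no session was opened at $t_0$. Let $\mu_I$ be its expectation conditioned on the keys and on the thread before $I$.

*The thread has many slots.* If the session delivers its ciphertext at time $t$, it has completed $R$ slots. A block outside $\mathcal I$ to which one of these belongs must contain $t_0$ or $t$. There are at most $2D$ such blocks. Thus
$$\sum_{I\in\mathcal I}Y_I\ge R-2bD.\tag{2}$$

*The conditional expectations are large.* Every random variable $U\in[0,1]$ satisfies $\mathbb E\exp(U)\le\exp(2\mathbb EU)$. Blocks of one height occur in sequence, so successive conditioning gives
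$$\mathbb E\exp\Bigg(\sum_{I\in\mathcal I\text{ of height }h}\frac{Y_I-2\mu_I}{b}\Bigg)\le1.$$
By Markov's inequality and a union bound over heights, $\sum_{I\in\mathcal I}(Y_I-2\mu_I)\le b\kappa D$ except with probability $D\exp(-\kappa)$. Outside this event, (2) implies
$$\sum_{I\in\mathcal I}\mu_I\ge\frac{R-2bD-b\kappa D}{2}\ge\frac R4.\tag{3}$$

*The discarded calls supply many answers.* The thread passes through each $I\in\mathcal I$ in the last of a group of $p+1$ calls. Consider the other $p$ calls in these groups. All of them finish before our fixed call, and their coins are disjoint from one another and from those of the thread.

Conditioned on the keys and the thread, they therefore return independent real continuations across their respective blocks. Each continuation across $I$ contains between $0$ and $b$ slots belonging to $I$, with mean $\mu_I$. These slots concern our session's root, because $I$ begins after $t_0$.

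When (3) holds, the total mean is at least $pR/4$. By the Chernoff bound, the total is at least $pR/8\ge J$, except with probability
$$\exp\big(-pR/(32b)\big)\le\exp(-\kappa^2/6).$$
Their challenges were issued in distinct height-zero calls.

*The answers cover enough coordinates.* Sample a challenge in advance for each of the $Z$ height-zero calls. The probability that some $J$ of them together cover fewer than $J$ of the $2J$ coordinates is at most
$$Z^J\cdot2^{2J}\cdot2^{-\kappa J}=(4Z2^{-\kappa})^J.$$
This is negligible. Outside these events, the table contains $J$ distinct coordinates under the root. ∎

### B.3 Accepted Ciphertexts Are Correct

**Lemma 9.** *In Hybrid 1, except with negligible probability, every accepted session satisfies $c=\mathsf{Eval}(A,\tilde x)$.*

*Proof.* Suppose otherwise. By Lemma 8 and averaging, we can fix two height-zero calls, the first on the thread of the second, such that the following event has non-negligible probability. At the first call, a session delivers $c$, decoding succeeds, and $c\ne\mathsf{Eval}(A,\tilde x)$. At the second call, that session's argument is accepted.

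Given a challenge hash function $\mathsf H$, generate the other keys and run Hybrid 1 until the delivery. This fixes the argument's statement, $\tilde x$, and the $J$ openings used to decode it.

The rest of the experiment defines a prover for that statement. It forwards this session's argument messages on the thread of the second call to an external verifier. In all other calls it tosses the verifier's coins itself. This simulation is perfect, because the argument is public-coin and the thread is known in advance.

With non-negligible probability over the prefix and the prover's coins, the inequality holds and the resulting deterministic prover is accepted with inverse-polynomial probability. The extractor therefore yields, with non-negligible probability, a witness $(x,A')$ while the inequality holds.

If $A'\ne A$ or $\mathsf{Eval}(A',x)\ne c$, we have a collision. Otherwise
$$\mathsf{Eval}(A,x)=c\ne\mathsf{Eval}(A,\tilde x),$$
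so $x\ne\tilde x$. Any $J$ coordinates determine a codeword, so $C(x)$ disagrees with one of the recorded openings. Both have root $a$, which again gives a collision. This contradicts collision resistance. ∎

### B.4 The Simulator

In **Hybrid 2**, answer every accepted session with $M(\tilde x)$ in place of decrypting, and abort if decoding fails. By Lemmas 8 and 9 and correctness of evaluation, this agrees with Hybrid 1 except with negligible probability.

Hybrid 2 does not use the secret key. In **Hybrid 3**, replace the encryption of $M$ by an encryption of zeros of the same length. Semantic security makes this change indistinguishable.

Hybrid 3 uses only the size of $M$ and at most one query to $M$ per step. By (1), it runs in polynomial time and makes at most $\Lambda r^\gamma N^\gamma$ queries. It is the required simulator. ∎

## C Proofs of the Two Extensions

### C.1 Proof of Proposition 4 (Average-case fidelity)

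Combine Yao's garbling [23] with the DDH oblivious transfer of [22] in its messy mode. This gives a two-message protocol with a reference string $\mathsf{crs}$, in which a receiver holding $x_0\in\{0,1\}^{n_0}$ learns $M_0(x_0)$ from a sender holding $M_0$. We use two properties.

- The first message has $n_0\cdot\mathrm{poly}(\kappa)$ bits and is pseudorandom given $\mathsf{crs}$ and $x_0$. For each input bit $b$ it contains a pair $(g_b^\rho,h_b^\rho)$ with a fresh exponent $\rho$. We encode a group element by a random, sufficiently long integer whose square is that element.
- A simulator that generates $\mathsf{crs}$ can indistinguishably answer polynomially many arbitrary first messages, given only the size of $M_0$ and oracle access to it.

Take $\kappa=\lceil n^\delta\rceil$ and $n_0=n^{1-O(\delta)}$ so that first messages fit in $n$ bits, and pad them with random bits. For a one-output model $M_0$, let $W(x)$ consist of $\mathsf{crs}$ and the sender's response to $x$. The sender's coins are a pseudorandom function of $x$. By the second property, oracle access to $W$ can be simulated from oracle access to $M_0$.

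Define a new scheme for $M_0$ by applying the given compiler to $(B,W)$. On input $x_0$, the user first runs $\kappa$ parallel sessions on uniform inputs and obtains $\mathsf{crs}$ by majority. It then runs $\kappa$ parallel sessions on independent first messages for $x_0$, decodes the responses, and takes their majority. This scheme is $(2r,\kappa\ell)$-bounded.

On uniform inputs, at least half of a batch is wrong with probability $2^{-\Omega(\kappa)}$. Given the model and the OML keys, this event can be tested without the coins used to form the first messages. By pseudorandomness it remains negligible for the second batch, even if $x_0$ is chosen adaptively by an efficient algorithm knowing the model. The remark in Section A.2 therefore applies.

For small $\delta$, we have $\log(2r)=o(\log(n_0/(\kappa\ell)))$. Apply Theorem 1(b), with input length $n_0$, to a base circuit that always outputs zero but contains the description of $B$ in unused gates. Let $M_0$ be its twin. The attack recovers $B$ with overwhelming probability. By silence, oracle access to $M_0$, and hence to $W$, can be simulated without $B$. ∎

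### C.2 Proof of Proposition 5 (Random oracle separation)

In the random oracle model, Micali's construction [24] is a perfectly complete succinct non-interactive argument with an adaptive straight-line extractor [25]. For every efficient prover that outputs a statement and a proof, the probability that the proof is accepted but the extractor fails to obtain a witness from the prover's oracle queries is negligible.

Use the artifact of Algorithm 2, with $\mathsf H$ an ordinary collision-resistant hash function. The user sends $c=\mathsf{Eval}(A,x)$ and a proof of knowledge of $(x,A')$ satisfying
$$\mathsf H(A')=\mathsf H(A),\qquad \mathsf H(\mathsf{Eval}(A',x))=\mathsf H(c).$$
The owner decrypts if the proof is accepted. For small $\delta$, the request has $m\cdot\mathrm{poly}(\kappa)\le\lfloor n^\beta\rfloor$ bits.

The simulator samples the oracle lazily and records all queries. For each session, regard the experiment so far as the prover and apply the extractor. By a union bound and collision resistance, every accepted request yields an $x$ with $c=\mathsf{Eval}(A,x)$, except with negligible probability. Answer with one query to $M(x)$, and replace the encrypted model by zeros as in Section B.4.

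After the oracle is replaced by any efficient public hash function, the scheme still has exact fidelity and a single request of at most $n^\beta$ bits. Theorem 1(a) shows that it is broken. ∎
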